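\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Midpoint Proof of ``Once Log-Concave, Always Log-Concave''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{spb}, which bounds the Hessian of the log-density of a noisy measurement conditioned on all earlier ones. The proof moves the last measurement by $+h$ and by $-h$, and bounds the geometric mean of the two resulting densities by an arithmetic mean. An arithmetic mean is linear in the density, so it can be evaluated on a single Gaussian, where it is a hyperbolic cosine. No score function, posterior distribution or posterior covariance is computed. We recover the theorem in full, with its sharp constant, for every number of measurements.
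\end{abstract}

\section{Introduction}
Sampling from a multimodal distribution in $\R^d$ is hard in general, while strongly log-concave distributions are well understood. \citet{spb} connect the two problems by {\bf accumulating measurements}. They replace the target $X$ by noisy copies $Y_t=X+N_t$, draw each copy conditionally on its predecessors, and estimate $X$ at the end. Their main theorem concerns targets that are the sum of a bounded vector and an independent Gaussian. It gives an upper bound on $\nabla^2_{y_m}\log p(y_m|y_{1:m-1})$ that does not increase with $m$. If this bound is negative for the first measurement, every step of the scheme is a strongly log-concave sampling problem.

The joint density of the measurements is a mixture of Gaussians, and the obstacle to proving the theorem is that the logarithm does not commute with mixing. The usual response is to differentiate the logarithm twice and identify the extra term as a posterior covariance. We instead {\bf linearize} the problem. An upper bound on the Hessian of $\log p$ follows from an upper bound on the left-hand side of
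\begin{equation}\label{eq:amgm}
\sqrt{p(y+v)\,p(y-v)}\;\leq\;\frac{e^{b}\,p(y+v)+e^{-b}\,p(y-v)}{2},
\end{equation}
which is the AM--GM inequality and holds for every real $b$. The right-hand side does commute with mixing, and {\bf a single choice of $b$} works for all components of the mixture.

The paper is organized as follows:
\begin{itemize}
\item In Section~\ref{sec:shift}, we choose $b$ and evaluate the right-hand side of \eqref{eq:amgm} for {\bf one Gaussian} component.
\item In Section~\ref{sec:main}, we average over the components to prove Theorem~\ref{thm:main}. We then read off the {\bf sharpness} of the bound from the case of equality in \eqref{eq:amgm}.
\end{itemize}

\subsection{Related Work}
The {\bf original proof} \citep[Appendix D]{spb} integrates out $X$ by completing a square, expresses the score through a posterior mean, and differentiates that mean to reach a posterior covariance, which is then bounded. The case $m=1$ is older. It is proved by \citet[Section 2.1]{bgmz}, who sharpen a bound of Zimmermann, also by writing the Hessian in terms of the covariance of a tilted measure. The same covariance identity, known as the second-order Tweedie formula, underlies recent reductions to log-concave sampling \citep{wainwright}. The shortest proof for general $m$ that we can assemble from this literature combines the calculation of \citet{bgmz} with the reduction to the empirical mean in \citet{spb}. We record it in Appendix~\ref{app:covariance} for comparison.

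Our ingredients are {\bf classical}. Bounding a product $\E[W]\,\E[W^{-1}]$ by AM--GM and a pointwise bound on $W+W^{-1}$ is the proof by \citet{ptak} of the Kantorovich inequality, and we borrow that idea for $W$ an exponential. The rule for shifting a Gaussian density is the finite-dimensional Cameron--Martin formula. The inverse of the covariance matrix $C$ below appears in the study of Gaussian targets by \citet[Proposition 3]{spb}. We verify directly everything we need from these sources.

Our contribution is to use these ingredients to prove the theorem, which to our knowledge has not been done before. The resulting proof is simpler in three respects: {\bf (I)} The \emph{covariance identity}, with the change of measure and the two logarithmic differentiations behind it, is replaced by AM--GM for two numbers. {\bf (II)} There is no \emph{reduction} to the empirical mean or to the case $m=1$. {\bf (III)} Unlike the original calculation, ours never divides by the variance $\tau^2$ of the Gaussian part of the target, so it covers $\tau=0$ as written.

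\paragraph{Notation.} Throughout, $\sigma>0$, $\tau\geq0$ and $R\geq 0$. The random vectors $Z,N_0,N_1,\dots$ in $\R^d$ are independent, with
\begin{equation}\label{eq:model}
\begin{gathered}
\|Z\|\leq R\ \text{ almost surely},\qquad N_0\sim\mathcal N(0,\tau^2I),\qquad N_t\sim\mathcal N(0,\sigma^2I)\ \ (t\geq1),\\
X=Z+N_0,\qquad Y_t=X+N_t .
\end{gathered}
\end{equation}
We write $[m]=\{1,\dots,m\}$ and $y=y_{1:m}=(y_1,\dots,y_m)\in\R^{md}$, and $p(y)$ is the density of $Y_{1:m}$. For $m=1$, the conditional density $p(y_m|y_{1:m-1})$ means $p(y_1)$. We abbreviate
\[
s=m\tau^2+\sigma^2,\qquad a=\frac1{\sigma^2}\Bigl(1-\frac{\tau^2}{s}\Bigr).
\]

\section{Shifting one measurement}\label{sec:shift}
The total noise $(N_0+N_t)_{t\in[m]}$ is a centered Gaussian vector whose covariance $C$ acts on $\R^{md}$ by
\[
(Cw)_t=\sigma^2w_t+\tau^2\sum_{k=1}^m w_k .
\]
Since $C\succcurlyeq\sigma^2I$, it has a density $q(u)\propto\exp(-\frac12\langle u,C^{-1}u\rangle)$. It is independent of $Z$, so
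\begin{equation}\label{eq:mixture}
p(y)=\E[q(U)],\qquad U=(y_1-Z,\dots,y_m-Z).
\end{equation}
The function $q$ is positive and all its derivatives are bounded, hence $p$ is positive and smooth.

\begin{lemma}\label{lem:shift}
Fix $y\in\R^{md}$ and $h\in\R^d$, and let $v=(0,\dots,0,h)$. There is a real number $b$, not depending on $Z$, such that
\begin{equation}\label{eq:shift}
\frac{e^{b}\,q(U+v)+e^{-b}\,q(U-v)}{2}=q(U)\,e^{-a\|h\|^2/2}\cosh\frac{\langle Z,h\rangle}{s}.
\end{equation}
\end{lemma}
\begin{proof}
Set $w_t=\sigma^{-2}(v_t-\tau^2h/s)$. Then $\sum_tw_t=\sigma^{-2}(1-m\tau^2/s)\,h=h/s$, and therefore $Cw=v$. Expanding the quadratic form in $q$ gives
\[
q(U\pm v)=q(U)\exp\bigl(-\tfrac12\langle v,w\rangle\mp\langle U,w\rangle\bigr).
\]
Here $\langle v,w\rangle=a\|h\|^2$ and $\langle U,w\rangle=\langle y,w\rangle-\langle Z,h\rangle/s$. Take $b=\langle y,w\rangle$.
\end{proof}

\section{Log-concavity from a midpoint inequality}\label{sec:main}
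What remains of \eqref{eq:shift} after mixing over $Z$? The left-hand side becomes the arithmetic mean in \eqref{eq:amgm}, and the hyperbolic cosine is bounded because $Z$ is. This is enough for the theorem.

\begin{theorem}[{\citealp[Theorem 1]{spb}}]\label{thm:main}
In the model \eqref{eq:model}, for all $m\geq1$ and all $y_{1:m}\in\R^{md}$,
\begin{equation}\label{eq:bound}
\nabla^2_{y_m}\log p(y_m|y_{1:m-1})\preccurlyeq\zeta(m)I,\qquad
\zeta(m)=\frac1{\sigma^2}\Bigl(\frac{\tau^2}{m\tau^2+\sigma^2}-1\Bigr)+\frac{R^2}{(m\tau^2+\sigma^2)^2}.
\end{equation}
The function $\zeta$ is nonincreasing, with
\begin{equation}\label{eq:derivative}
\zeta'(m)=-\frac{\tau^2(2R^2\sigma^2+\sigma^2\tau^2+m\tau^4)}{\sigma^2(\sigma^2+m\tau^2)^3}\leq0 .
\end{equation}
If $\sigma^2>R^2-\tau^2$, then $p(y_1)$ and all the conditional densities $p(y_m|y_{1:m-1})$ are strongly log-concave.
\end{theorem}

\begin{proof}
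Note that $\zeta(m)=-a+R^2/s^2$, and that $\cosh x\leq e^{x^2/2}$ by comparing power series, since $(2k)!\geq2^kk!$. Apply \eqref{eq:amgm} with $v$ and $b$ from Lemma~\ref{lem:shift}. By \eqref{eq:mixture}, its right-hand side is the expectation of \eqref{eq:shift}. Since $|\langle Z,h\rangle|\leq R\|h\|$,
\begin{equation}\label{eq:midpoint}
\sqrt{p(y+v)\,p(y-v)}\;\leq\;e^{-a\|h\|^2/2}\;\E\Bigl[q(U)\cosh\frac{\langle Z,h\rangle}{s}\Bigr]\;\leq\;p(y)\,e^{\zeta(m)\|h\|^2/2}.
\end{equation}
Replace $h$ by $\varepsilon h$ and take logarithms:
\[
\frac{\log p(y+\varepsilon v)-2\log p(y)+\log p(y-\varepsilon v)}{\varepsilon^2}\leq\zeta(m)\|h\|^2 .
\]
As $\varepsilon\to0$, the left-hand side tends to $h^\top\nabla^2_{y_m}\log p(y)\,h$. This proves \eqref{eq:bound}, because $\log p(y)$ and $\log p(y_m|y_{1:m-1})$ differ by a term that does not involve $y_m$.

Differentiating $\zeta=-1/\sigma^2+\tau^2/(\sigma^2s)+R^2/s^2$ with $ds/dm=\tau^2$ gives $\zeta'=-\tau^2(\tau^2s+2R^2\sigma^2)/(\sigma^2s^3)$, which is \eqref{eq:derivative}. Hence, for all $m\geq1$,
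\[
\zeta(m)\leq\zeta(1)=\frac{R^2-\tau^2-\sigma^2}{(\tau^2+\sigma^2)^2},
\]
and this is negative when $\sigma^2>R^2-\tau^2$.
\end{proof}

\begin{remark}[The role of $b$]
Shifting a Gaussian component changes its exponent by a quadratic term and a linear term. The linear term contains $\langle y,w\rangle$, which depends on the whole history and is unbounded. This part is the same for all components, so it cancels in the product $p(y+v)\,p(y-v)$, and the weights $e^{\pm b}$ carry the cancellation over to the sum. This is why the bound is uniform in $y_{1:m}$.
\end{remark}

\subsection{Example: Equality for two Gaussians}
\citet{spb} observed that \eqref{eq:bound} is attained when $Z=\pm\mu$ with equal probabilities and $R=\|\mu\|>0$. This can be seen directly from our proof. Take $y=0$ and $h=\varepsilon\mu/R$. Then $b=0$, and $p(v)=p(-v)$ by symmetry, so \eqref{eq:amgm} is an equality. The hyperbolic cosine in \eqref{eq:midpoint} is the same for both values of $Z$. Therefore
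\[
\log p(v)-\log p(0)=-\frac{a\varepsilon^2}{2}+\log\cosh\frac{R\varepsilon}{s}=\frac{\zeta(m)}{2}\,\varepsilon^2+O(\varepsilon^4),
\]
and $\zeta(m)$ cannot be lowered for any $m$.

\section{Conclusion}
We proved the theorem of \citet{spb} at full strength from one Gaussian shift, AM--GM, and the bound $\cosh x\leq e^{x^2/2}$. Two limitations should be noted: {\bf (I)} Only the proof is new. The statement, its constant and its sharpness are due to those authors, and the bound for $m=1$ to \citet{bgmz}. {\bf (II)} The argument gives an inequality and bypasses the exact formula for the Hessian. That formula is not part of the theorem, but it remains useful elsewhere, for instance in showing that the expected Hessian is monotone in $m$ \citep[Lemma 2]{spb}.

\appendix
\section{The covariance route}\label{app:covariance}
This appendix is not used in the proof above. It lists the steps of the argument obtained by combining \citet{spb} with \citet{bgmz}. Let $\overline y$ be the mean of $y_1,\dots,y_m$, and let $g$ be the density of $Z$ plus an independent $\mathcal N(0,\delta^2I)$ vector, where $\delta^2=s/m$.
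\begin{enumerate}
\item Split $\sum_t\|y_t-x\|^2$ about $\overline y$ and convolve the two Gaussian kernels, to obtain
\[
p(y)\propto g(\overline y)\exp\Bigl(-\frac1{2\sigma^2}\sum_t\|y_t-\overline y\|^2\Bigr).
\]
\item Differentiate the logarithm twice in $y_m$:
\[
\nabla^2_{y_m}\log p(y)=\sigma^{-2}(m^{-1}-1)I+m^{-2}(\nabla^2\log g)(\overline y).
\]
\item Introduce $Z_u$, whose law is that of $Z$ reweighted by $\exp(-\|u-z\|^2/(2\delta^2))$ and normalized, and show that $\nabla\log g(u)=\delta^{-2}(\E[Z_u]-u)$.
\item Differentiate this ratio of integrals to obtain $\nabla^2\log g(u)=-\delta^{-2}I+\delta^{-4}\operatorname{cov}(Z_u)$.
\item Bound $\operatorname{cov}(Z_u)\preccurlyeq R^2I$, and recombine the constants using $1/(m\sigma^2)-1/(ms)=\tau^2/(\sigma^2s)$.
\end{enumerate}
In our proof, Lemma~\ref{lem:shift} takes the place of the first two steps, and the single line \eqref{eq:midpoint}, followed by $\varepsilon\to0$, takes the place of the last three.

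\end{document}
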